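# MINIMAX RATES FOR MINIMIZING A STRONGLY QUASICONVEX NON-DIFFERENTIABLE FUNCTION ON ℝⁿ FROM NOISY VALUES

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, how accurately a locally Lipschitz, strongly quasiconvex function can be minimized from $N$ values observed with independent Gaussian errors. The function has modulus $\mu$, its minimizer lies in a ball of radius $R$, and it is $L$-Lipschitz on the doubled ball, where $L\ge16\mu R$. The budget $N$ is assumed to exceed a fixed polynomial in $n$ and the normalized parameters.

The optimal mean squared distance to the minimizer has order $n^{3/2}N^{-1/2}$ and is attained by a variable-metric finite-difference scheme. For $n\ge4$, an additional factor $\sqrt{\ln N}$ is unavoidable.

The optimal expected gap in function value has the slower order $\sqrt n\,N^{-(n+4)/(4n+8)}$. Thus, under noise, the convex rate $N^{-1/2}$ for the gap fails in every dimension.

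**MSC2020:** 90C26, 90C56, 62L20.

**Keywords:** strongly quasiconvex function, finite-difference scheme, noisy oracle, minimax rate.

**Introduction.** Khachatryan and Hovhannisyan [1] studied a two-point scheme with Nurminskii's return rule for nonsmooth strongly quasiconvex functions. Using exact function values, they obtained the estimate $\mathbb E\|x^k-x^*\|^2=O(k^{-1/2})$. Behind their work lies a general question: how much of the black-box theory of strongly convex minimization survives when convexity is replaced by quasiconvexity?

We answer this question for the classical oracle of stochastic approximation, which adds an independent $N(0,\sigma^2)$ error to each value. Under the assumptions stated in the abstract, and up to powers of $\ln N$, the best worst-case errors over all adaptive randomized methods are

$$
\mathbb E\|\hat x-x^*\|^2\asymp\frac{n^{3/2}\sigma}{\mu\sqrt N},\qquad
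\mathbb E f(\hat x)-f(x^*)\asymp L\Big(\frac{n\sigma}{\mu\sqrt N}\Big)^{1/2}\Big(\frac{\mu\sigma}{L^2\sqrt N}\Big)^{1/(n+2)} .
$$

Theorems 1 and 2 give the first relation, and Theorem 3 gives the second. The upper bounds hold for any independent, identically distributed centered errors of variance at most $\sigma^2$.

**Stochastic Approximation with Noisy Function Values.** Minimization from noisy values goes back to Kiefer and Wolfowitz [3]. For smooth strongly convex functions, the optimal gap has order $n/\sqrt N$ [4]. For Lipschitz convex functions, online Newton methods attain $n^{3/2}/\sqrt N$ up to logarithms [5, 6], and Rajaraman and Han [7] proved a lower bound of order $n^{5/4}/\sqrt N$.

The finite-difference results for strongly quasiconvex problems in [1, 2] use exact values. With noise and a difference step $\alpha_k$, the recursion of [1] gives a bound of order $\alpha_k+1/(k\alpha_k^2)$, which is at best $k^{-1/3}$. We know of no earlier matching bounds for this class under noisy values.

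We use the following notation:

- $B_\delta(x)$ is the closed Euclidean ball, and $\|\cdot\|_F$ is the Frobenius norm.
- $\|\zeta\|_p=(\mathbb E\|\zeta\|^p)^{1/p}$ for a random scalar or vector $\zeta$.
- $c$ and $C$ are positive absolute constants that may change from line to line.

Auxiliary symbols are local to each section.

**Definition.** A function $f$ is *strongly quasiconvex with modulus* $\mu>0$ on a convex set if, for all $x,y$ in the set and $\lambda\in[0,1]$,

$$
f(\lambda x+(1-\lambda)y)\le\max\{f(x),f(y)\}-\mu\lambda(1-\lambda)\|x-y\|^2. \tag{1}
$$

This property is preserved by finite maxima. We shall need two families of examples, both of which contain nonconvex functions.

*Example 1.* If $\psi(t)-\mu t$ is nondecreasing, then $\psi(\|x-u\|^2)$ has modulus $\mu$, because $\|x-u\|^2$ has modulus 1.

*Example 2.* If $P$ is positive and convex, then $2\ln\big(P(x)/(2-\|x\|^2)\big)$ has modulus 1 on $B_1(0)$. Indeed, let $s$ be the larger of the values of the ratio at $x$ and $y$, and let $z=\lambda x+(1-\lambda)y$. Then

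$$
P(z)\le s\big(2-\|z\|^2-\lambda(1-\lambda)\|x-y\|^2\big).
$$

Divide by $2-\|z\|^2\le2$ and use $\ln(1-t)\le-t$.

Let $\mathcal F$ be the class of locally Lipschitz functions on $\mathbb R^n$ that satisfy (1), have their minimizer $x^*$ in $B_R(0)$, and are $L$-Lipschitz on $B_{2R}(0)$. Write $f^*=f(x^*)$.

A query at $x\in\mathbb R^n$ returns $\hat f(x)=f(x)+\xi$. The errors are identically distributed and independent of the past and of the query, with $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\sigma^2$, where $\sigma>0$. A *method* makes at most $N$ adaptive, possibly randomized queries and returns a point $\hat x$. Put

$$
\kappa=\frac{LR}{\sigma}+\frac{L}{\mu R}+\frac{\sigma}{\mu R^2},\qquad \ell=\ln(2nN\kappa).
$$

The following facts are standard.

**Proposition.** *Let $f\in\mathcal F$. Then $f(x)-f^*\ge\frac\mu4\|x-x^*\|^2$ for all $x$. If $f$ is differentiable at $x$ and $f(y)\le f(x)$, then*

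$$
\langle\nabla f(x),x-y\rangle\ge\mu\|x-y\|^2. \tag{2}
$$

*In particular, $L\ge2\mu R$.*

*Proof.* For the first claim, take $y=x^*$ and $\lambda=1/2$ in (1). For (2), subtract $f(x)$, divide by $1-\lambda$ and let $\lambda\to1$. Finally, (2) gives $\|\nabla f(x)\|\ge\mu\|x-x^*\|$ almost everywhere in $B_{2R}(0)$. ∎

**A Variable-metric Finite-difference Scheme: Convergence Rate.** The state of the scheme is a point $x$ and an invertible matrix $A$. A *saturated difference* at $(x,A)$ is a pair $(Y,Z)$, where

$$
Y=\tanh\frac{\hat f(x+AZ)-\hat f(x+AZ^\circ)}{\sigma}
$$

and $Z,Z^\circ$ are independent $N(0,I_n)$ vectors. With a large absolute constant $C_1$, set

$$
S=\lceil16\ell\rceil,\qquad T=\Big\lfloor\frac N{4S}\Big\rfloor,\qquad D=C_1n\ell^2,\qquad\eta=\sqrt{\frac{\ell}{DT}},\qquad\chi(z)=\|z\|^2-n .
$$

Start from $x^0=0$ and $A_0=RI$. At iteration $k$, draw two independent saturated differences $(Y,Z)$ and $(\tilde Y,\tilde Z)$ at $(x^k,A_k)$. Compute

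$$
\beta=1+\frac{\tilde Y\chi(\tilde Z)}{\sqrt n},\qquad a=\beta Z+\tilde Y\tilde Z,
$$

$$
g=Y\Big(Z+\frac{\beta Z-\chi(Z)a}{D}\Big),\qquad M=Y\big(aZ^\top+Za^\top-2\beta I\big),
$$

and update

$$
x^{k+1}=x^k-\eta DA_kg,\qquad A_{k+1}=A_k\big(I+\eta M+\eta^2M^2\big)^{-1/2}. \tag{3}
$$

The matrix in parentheses is positive definite, since $1+t+t^2\ge3/4$.

A *run* consists of $T$ iterations and outputs $x^J$, with $J$ uniform on $\{0,\dots,T-1\}$. Make $S$ independent runs. Among their outputs, choose the center of the smallest ball that is centered at an output and contains more than half of the outputs. Let $\hat x$ be its projection onto $B_R(0)$.

Updating a Gaussian search distribution by estimated quadratic models is the approach of [5, 6], which builds on [8]. Gaussian sampling for star-convex functions appears in [9], and the majority rule is from [12]. The saturation and the terms containing $\tilde Y$ are what allow us to dispense with convexity while keeping the dependence on $L$ logarithmic.

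**Theorem 1.** *There are absolute constants $C_0,C$ with the following property. If $f\in\mathcal F$ and $N\ge C_0n^4\ell^4$, then*

$$
\|\hat x-x^*\|^2\le C\,\frac{n^{3/2}\sigma\,\ell^2}{\mu\sqrt N}
$$

*with probability at least $1-e^{-2\ell}$. The same bound holds in expectation.*

We prepare the proof with three lemmas. Fix a state $(x,A)$, and write

$$
X=x+AZ,\qquad X^\circ=x+AZ^\circ,\qquad y=A^{-1}(x^*-x).
$$

Then $\varphi(z):=\mathbb E[Y\mid Z=z]=F(f(x+Az))$, where

$$
F(t)=\mathbb E\tanh\frac{t+\xi-f(X^\circ)-\xi^\circ}{\sigma},\qquad |F|\le1,\qquad0<F'\le\frac1\sigma .
$$

Define

$$
\Gamma(z)=\langle\nabla\varphi(z),z-y\rangle,\qquad b=\mathbb E[\varphi(Z)Z],\qquad h=\mathbb E[\varphi(Z)\chi(Z)].
$$

We have $\|b\|\le1$ and $|h|\le\sqrt{2n}$. By (2), almost surely

$$
\Gamma(Z)=F'(f(X))\langle\nabla f(X),X-x^*\rangle\ge\mu F'(f(X))\|X-x^*\|^2\ge0. \tag{4}
$$

Under an expectation sign, functions of $z$ are evaluated at $Z$.

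**Lemma 1.** *Almost everywhere, $\|A^{-\top}\nabla\varphi\|\le\frac{4\kappa}R(1+\Gamma)$. For every Lipschitz function $w$,*

$$
\mathbb E[w\Gamma]=\mathbb E\Big[\varphi\cdot\big(w\,(\chi-\langle Z,y\rangle)-\langle\nabla w,Z-y\rangle\big)\Big], \tag{5}
$$

$$
|\mathbb E[w\Gamma]|\le\big(\|w(Z)\|_2+\|\nabla w(Z)\|_2\big)\sqrt{2n+\|y\|^2}. \tag{6}
$$

*Moreover, $\mathbb E\nabla\varphi=b$ and $\mathbb E[\nabla\varphi\,Z^\top]=\mathbb E[\varphi\,(ZZ^\top-I)]$.*

*Proof.* We have $A^{-\top}\nabla\varphi(Z)=F'(f(X))\nabla f(X)$. If $\|X-x^*\|<R$, its norm is at most $L/\sigma\le\kappa/R$. Otherwise,

$$
f(X)\ge f^*+\mu R^2/4\ge f(v)\quad\text{for all }v\in B_\delta(x^*),\qquad\delta=\frac{\mu R^2}{4L}.
$$

Then (2) gives $\delta\|\nabla f(X)\|\le\langle\nabla f(X),X-x^*\rangle$. Since $1/\delta\le4\kappa/R$, the first claim follows.

For compactly supported $w$, identity (5) is Gaussian integration by parts. Apply it to $(1+\|z\|^2)\min\{1,(j-\|z\|)_+\}$ and let $j\to\infty$. The right side stays bounded and $\Gamma\ge0$, so $\mathbb E[(1+\|Z\|^2)\Gamma]<\infty$. By the first claim, $\mathbb E[(1+\|Z\|^2)\|\nabla\varphi\|]<\infty$. This justifies all the stated integrations by parts. Inequality (6) follows from (5) and the Cauchy–Schwarz inequality. ∎

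The next lemma shows that the scheme receives a useful signal whether or not the differences saturate.

**Lemma 2.** *At every state,*

$$
\mathbb E\Gamma+\|b\|^2+\frac{h^2}{\sqrt n}\ge c\,\nu(x),\qquad\text{where}\quad\nu(x)=\min\Big\{\frac\mu\sigma\|x-x^*\|^2,\frac1{\sqrt n}\Big\}.
$$

*Proof.* Let $q=\mathbb E(1-Y^2)$. A small absolute constant $q_0$ will be chosen below.

*Case 1: $q\ge q_0$.* We may assume $d=\|x-x^*\|>0$. The component of $X-x^*$ along $x-x^*$ is Gaussian with mean $d$. Whatever its variance, its density on $[-d/2,d/2]$ is at most $2/(d\sqrt{2\pi e})\le1/(2d)$. Hence $\mathbb P(\|X-x^*\|\le q_0d/2)\le q_0/2$. Since $\sigma F'(f(X))=\mathbb E[1-Y^2\mid Z]$, inequality (4) gives

$$
\mathbb E\Gamma\ge\frac\mu\sigma\,\mathbb E\big[(1-Y^2)\|X-x^*\|^2\big]\ge\frac{q_0^3}{8}\,\frac{\mu d^2}{\sigma}.
$$

*Case 2: $q<q_0$.* It suffices to show that $\|b\|+|h|\ge c$.

Let $\gamma$ be the standard Gaussian measure. For a closed convex set $K$ with $p=\gamma(K)>0$, put

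$$
z_K=\mathbb E[Z\mid Z\in K],\qquad \mathcal J(K,z)=\mathbb E\big[\mathbf 1_K\,(\langle Z,z\rangle-\chi)\big].
$$

For $z=0$, this is the total convex influence of [10] up to normalization. We use three facts.

(i) $\|z_K\|^2\le2\ln(1/p)$. Indeed, Jensen's inequality gives $e^{\|z_K\|^2}\le p^{-1}\mathbb Ee^{\langle Z,z_K\rangle}$.

(ii) $B_p(z_K)\subset K$. Each one-dimensional marginal of $Z$ given $Z\in K$ has density at most $1/(p\sqrt{2\pi})$. Its mean is therefore at distance at least $p\sqrt{2\pi}/2\ge p$ from the ends of its support.

(iii) If $B_\delta(z)\subset K$, then $\mathcal J(K,z)\ge\frac\delta2\min\{p,1-p\}$. To see this, note that $\mathcal J(K,z)$ is the derivative at $s=0$ of $\gamma(z+(1+s)(K-z))$. For $s>0$ this dilated set contains $K+B_{s\delta}(0)$. The Gaussian isoperimetric inequality [11] gives

$$
\liminf_{\varepsilon\downarrow0}\frac{\gamma(K+B_\varepsilon(0))-p}{\varepsilon}\ge\sqrt{2/\pi}\,\min\{p,1-p\},
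$$

and (iii) follows.

Fix $\alpha\in(0,1/4)$ with $16\alpha\ln(1/\alpha)\le1/20$. Let $\Delta=f(X)-f(X^\circ)$. For $s>0$, outside an event of probability at most $2/s^2+q_0\cosh^2s$, we have

$$
|\xi-\xi^\circ|<s\sigma<|\Delta+\xi-\xi^\circ|,
$$

and hence $|Y-\operatorname{sign}\Delta|\le1-\tanh s$. Choose $s$ and then $q_0$ so that $\mathbb E|Y-\operatorname{sign}\Delta|\le\alpha^2/2$.

By (1), each set $\{f=t\}$ lies in the boundary of a convex set, so $f(X)$ has no atoms. Consequently $\mathbb E[\operatorname{sign}\Delta\mid Z]$ is uniform on $[-1,1]$. It is also within $\alpha^2/2$ of $\varphi(Z)$ in $L^1$. The sets $K_t=\{\varphi\le t\}$ are closed and convex, the function $p_t=\gamma(K_t)$ is continuous, and

$$
\int_{-1}^1\Big|p_t-\frac{1+t}2\Big|\,dt\le\frac{\alpha^2}2. \tag{7}
$$

Choose $t_0$ with $p_{t_0}=\alpha$, and let $z=z_{K_{t_0}}$. Then $t_0<-1+4\alpha$, since otherwise the interval $[-1+2\alpha,-1+4\alpha]$ would contribute at least $\alpha^2$ to (7). From $\varphi=1-\int_{-1}^1\mathbf 1_{K_t}\,dt$ we obtain

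$$
h-\langle b,z\rangle=\int_{-1}^1\mathcal J(K_t,z)\,dt .
$$

For $t\ge t_0$, facts (ii) and (iii) bound the integrand below by $\frac\alpha2\min\{p_t,1-p_t\}$. By (7), these levels contribute at least $\frac\alpha2(\frac14-\frac{\alpha^2}2)\ge\frac\alpha{10}$.

For $t<t_0$, the integrand vanishes if $p_t=0$. Otherwise (i)–(iii) give

$$
\mathcal J(K_t,z)=\mathcal J(K_t,z_{K_t})+p_t\langle z_{K_t},z-z_{K_t}\rangle\ge-4p_t\ln\frac1{p_t}\ge-4\alpha\ln\frac1\alpha .
$$

Thus $h-\langle b,z\rangle\ge\alpha/10-16\alpha^2\ln(1/\alpha)\ge\alpha/20$. Since $\|z\|^2\le2\ln(1/\alpha)$, we conclude that $\|b\|+|h|\ge c$. ∎

Set $r=\eta R/(4\kappa)$ and define the Lyapunov function

$$
V(x,A)=\frac{\|y\|^2+r^2\|A^{-1}\|_F^2}{2D}+\ln\big|\det(\sqrt D\,A/r)\big| .
$$

Applying the inequality $1/(4s^2)+\ln s>0$ to the singular values of $\sqrt D A/r$ gives

$$
V\ge\frac{\|y\|^2}{2D}+\frac{r^2\|A^{-1}\|_F^2}{4D}\ge0. \tag{8}
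$$

Write $V_k=V(x^k,A_k)$, and let $\mathbb E_k$ denote expectation given the first $k$ iterations.

**Lemma 3.** *Suppose that $1/N\le\eta n\le1$. Whenever $V_k\le D/(400\ell)$,*

$$
\mathbb E_kV_{k+1}\le V_k-c\eta\,\nu(x^k)+C\eta^2Dn .
$$

*The constants do not depend on $C_1\ge1$.*

*Proof.* We drop the index $k$. By (8),

$$
\|y\|\le\frac D{14\sqrt\ell},\qquad r\|A^{-1}\|_F\le D,\qquad\sqrt{2n+\|y\|^2}\le2D .
$$

Gaussian moment bounds show that, in $L^p$ for each fixed $p$, the variable $\beta$ is $O(1)$, while $\chi(Z)$, $Z$ and $a$ are $O(\sqrt n)$. For a fixed vector $v$, the variables $\langle Z,v\rangle$ and $\langle a,v\rangle$ are $O(\|v\|)$. Hence

$$
\|g\|_4\le C\sqrt n,\qquad\big\|\|M\|_F\big\|_4\le Cn,\qquad\|Mv\|_4\le C\sqrt n\,\|v\|. \tag{9}
$$

Let $W=I+\eta M+\eta^2M^2$, and mark updated quantities by $+$. Then $y_+=W^{1/2}(y+\eta Dg)$ and $A_+^{-1}=W^{1/2}A^{-1}$. Therefore

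$$
\begin{aligned}
\|y_+\|^2&=\|y\|^2+2\eta D\langle g,y\rangle+\eta\,y^\top My\\
&\quad+\eta^2\big(\|My\|^2+2D\langle g+\eta Mg,My\rangle+D^2g^\top Wg\big),\\
\|A_+^{-1}\|_F^2&=\|A^{-1}\|_F^2+\eta\operatorname{tr}(A^{-\top}MA^{-1})+\eta^2\|MA^{-1}\|_F^2,\\
\ln|\det A_+|&\le\ln|\det A|-\tfrac\eta2\operatorname{tr}M+\tfrac{\eta^2}2\|M\|_F^2 .
\end{aligned}
$$

The last line uses $\ln(1+t+t^2)\ge t-t^2$ for all real $t$. By (9), $\eta n\le1$ and $n\le D$, the terms containing $\eta^2$ contribute at most $C\eta^2Dn$ to $\mathbb EV_+$. It remains to treat the terms linear in $\eta$.

Let $\bar\beta=\mathbb E\beta=1+h/\sqrt n$, so that $|\bar\beta|\le3$. Independence of the two differences and Lemma 1 give $\mathbb EM=2\,\mathbb E[\nabla\varphi\,(\bar\beta Z+b)^\top]$. Using Lemma 1 again,

$$
\operatorname{tr}(A^{-\top}\mathbb EM\,A^{-1})\le\frac{8\kappa}R\|A^{-1}\|_F\,\mathbb E\big[(1+\Gamma)(3\|Z\|+1)\big]\le\frac{C\kappa}R\|A^{-1}\|_F\sqrt n\,D .
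$$

After multiplication by $\eta r^2/(2D)$, this is at most $C\eta^2D\sqrt n$.

The remaining contribution is $\eta\,\mathbb EQ$, where

$$
Q=\langle g,y\rangle+\frac{y^\top My}{2D}-\frac{\operatorname{tr}M}2 .
$$

Put $w(z)=1+\langle\beta z+\tilde Y\tilde Z,y\rangle/D$. Expanding the definitions of $g$ and $M$ gives the identity

$$
Q=-Y\big(w(Z)(\chi(Z)-\langle Z,y\rangle)-\langle\nabla w,Z-y\rangle\big)-(\beta-1)Y\chi(Z)-\langle\tilde Y\tilde Z,YZ\rangle .
$$

By independence and (5),

$$
\mathbb EQ=-\mathbb E[\bar w\Gamma]-\frac{h^2}{\sqrt n}-\|b\|^2,\qquad\bar w(z)=1+\frac{\langle\bar\beta z+b,y\rangle}D .
$$

Let $v$ be a unit vector with $y=\|y\|v$, and let $\omega(z)=(|\langle z,v\rangle|-2\sqrt\ell)_+$. The bound on $\|y\|$ implies $\bar w\ge1/2-\omega$. Both $\|\omega(Z)\|_2$ and $\|\nabla\omega(Z)\|_2$ are at most $e^{-\ell}\le1/N\le\eta n$. Since $\Gamma\ge0$, inequality (6) gives

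$$
\mathbb E[\bar w\Gamma]\ge\tfrac12\mathbb E\Gamma-4\eta Dn .
$$

Lemma 2 completes the proof. ∎

*Proof of Theorem 1.* We fix $C_1$ first and then take $C_0$ large. In particular, $1/N\le\eta n\le1$. At the initial state,

$$
V_0\le1+n\ln(4\kappa D\sqrt T)\le(C+\ln C_1)n\ell .
$$

Let $\tau$ be the first $k$ with $V_k>D/(400\ell)$. Sum Lemma 3 up to $\tau\wedge T$ and use $\eta^2DT=\ell$ to obtain

$$
\mathbb EV_{\tau\wedge T}+c\eta\,\mathbb E\sum_{k<\tau\wedge T}\nu(x^k)\le(C+\ln C_1)n\ell .
$$

Both terms on the left are nonnegative. The first gives $\mathbb P(\tau\le T)\le400(C+\ln C_1)/C_1$, and we choose $C_1$ to make this at most $1/8$. Markov's inequality for the second term then shows that, with probability at least $3/4$,

$$
\nu(x^J)\le\frac{Cn\ell}{\eta T}\le\frac{Cn^{3/2}\ell^2}{\sqrt N}.
$$

For large $C_0$, the right side is less than $n^{-1/2}$. On this event, therefore,

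$$
\|x^J-x^*\|^2\le\rho^2:=\frac{Cn^{3/2}\sigma\ell^2}{\mu\sqrt N}.
$$

By Hoeffding's inequality, more than half of the $S$ outputs lie in $B_\rho(x^*)$ with probability at least $1-e^{-S/8}\ge1-e^{-2\ell}$. The selected ball then has radius at most $2\rho$ and meets $B_\rho(x^*)$. Hence $\|\hat x-x^*\|\le3\rho$. The exceptional event adds at most $4R^2e^{-2\ell}\le\sigma/(\mu N)$ to the expectation. ∎

**Optimality of the Rate in the Dimension and the Budget.** From now on we assume, with a sufficiently large absolute constant $C_0$, that

$$
L\ge16\mu R,\qquad N\ge C_0(n\kappa)^{16}. \tag{10}
$$

Then $\ln N\le\ell\le2\ln N$, and Theorem 1 applies.

**Theorem 2.** *Assume (10), and let the errors be $N(0,\sigma^2)$. If $n\ge4$, every method satisfies*

$$
\sup_{f\in\mathcal F}\mathbb E\|\hat x-x^*\|^2\ge c\,\frac{n^{3/2}\sigma}{\mu}\sqrt{\frac{\ln N}N}.
$$

For $n\le3$, the same bound without the logarithm is proved in the Remark after Theorem 3.

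We take two ideas from Rajaraman and Han [7]: hiding a quadratic inside a thin tube around an unknown subspace, and tracking a posterior Fisher matrix. Their convex tube grows linearly, which makes the subspace comparatively easy to learn from a distance. Example 2 permits logarithmic growth. A Hardy-type inequality then shows that the logarithm of the determinant of the Fisher matrix can only grow slowly.

Let $d=\lfloor n/4\rfloor$, $m=n-d\ge3$ and $t=N^{-1/8}$. Write $x=(a,b)\in\mathbb R^d\times\mathbb R^m$. For $\theta=(W,u)\in\mathbb R^{m\times d}\times\mathbb R^d$, put

$$
\omega(x)=t^2+\|Wa-b\|^2,\qquad\Lambda=4+2\ln(1+n^2/t^2),
$$

$$
f_1=2\ln\frac{\omega(x)}{t^2(2-\|x\|^2)},\qquad f_2=\min\{3,\|x\|^2-2\langle u,a\rangle\},\qquad f_3=\|x\|^2+\Lambda(2\|x\|-1).
$$

Let $f_\theta=\max\{f_1,f_2,f_3\}$ for $\|x\|<1$, and let $f_\theta=f_3$ elsewhere. Call $\theta$ *admissible* if

$$
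\|u\|\le1/4,\qquad\|Wu\|\le1/4,\qquad\|W\|_F^2\le d .
$$

**Lemma 4.** *For admissible $\theta$, the function $f_\theta$ is locally Lipschitz and strongly quasiconvex on $\mathbb R^n$ with modulus 1. Almost everywhere, $\|\nabla f_\theta(x)\|\le2\|x\|+Cn/t$. Its minimizer $x_\theta$ lies in $B_1(0)$ and satisfies $\|x_\theta-(u,0)\|\le\|Wu\|$.*

*Proof.* In the unit ball, $\|Wa-b\|\le n$ and the truncation in $f_2$ is inactive. Hence $\max\{f_1,f_2\}\le\Lambda$ there. Since $f_3=\Lambda+1$ on the unit sphere, $f_\theta=f_3$ near the sphere. Thus $f_\theta$ is locally Lipschitz, and differentiating the three branches gives the gradient bound.

For two points of the open unit ball, (1) follows from Example 2. Suppose instead that $s=\max\{\|x\|,\|y\|\}\ge1$. Then the right side of (1) is at least $(s^2+\Lambda)-s^2=\Lambda$, so it dominates $f_1$ and $f_2$ in the ball. It also dominates $f_3$ at the intermediate point, because $f_3$ has modulus 1 and $f_3\le f_\theta$.

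At $\bar x=(u,Wu)$ we have $f_1,f_3<-1$ and $|f_2|\le1/16$. Therefore $x_\theta$ lies in the open unit ball and $f_2(x_\theta)\le f_2(\bar x)$. Since $f_2(x)=\|x-(u,0)\|^2-\|u\|^2$ there, the last claim follows. ∎

Now let $W$ have independent $N(0,s^2/m)$ entries, and let $u\sim N(0,s^2I_d/d)$ be independent of $W$. Here $s\in(0,1)$ is a small absolute constant. Run a method on $f_\theta$ with $N(0,\sigma_0^2)$ errors $\xi_j$ at the queries $x_j$, whether or not $\theta$ is admissible.

Let $H_k$ consist of the method's random seed and its first $k$ observations. Define

$$
G_k=-\frac m{s^2}W+\sum_{j\le k}\frac{\xi_j}{\sigma_0^2}\nabla_Wf_\theta(x_j),\qquad g_k=\sum_{j\le k}\frac{\xi_j}{\sigma_0^2}\nabla_uf_\theta(x_j),
$$

$$
K_k=I_d+\frac1{m^2}\,\mathbb E\big[G_k^\top G_k+t^{-2}g_kg_k^\top\mid H_k\big].
$$

For fixed $x$, the map $\theta\mapsto f_\theta(x)$ is Lipschitz. The posterior density of $\theta$ is therefore positive and locally Lipschitz, and it has Gaussian decay. Its logarithmic gradients in $W$ and $u$ are $G_k$ and $g_k-ds^{-2}u$ almost everywhere. We may thus integrate by parts against it.

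**Lemma 5.** *For every method,*

$$
\mathbb E\ln\det K_N\le d\ln(1+s^{-2})+\frac{500N}{m^2\sigma_0^2}.
$$

*Proof.* We have $K_0=(1+s^{-2})I_d$. Condition on $H_k$, and let $x=(a,b)$ be the next query. If $a=0$ or $\|x\|\ge1$, the gradients of $f_\theta(x)$ in $\theta$ vanish, so $\mathbb E[K_{k+1}\mid H_k]=K_k$.

Otherwise, almost surely $\nabla_Wf_\theta(x)=va^\top$ and $\nabla_uf_\theta(x)=\lambda a$, where $\|v\|^2\le16/\omega$ and $|\lambda|\le2$. Moreover, $\lambda=0$ unless $f_1\le3$, and $f_1\le3$ implies $\omega\le2e^{3/2}t^2\le9t^2$. Hence $\lambda^2\le36t^2/\omega$. The new error is centered and independent of $(\theta,H_k)$, so

$$
\mathbb E[K_{k+1}\mid H_k]\preceq K_k+\frac{52}{m^2\sigma_0^2}\,\mathbb E[\omega^{-1}\mid H_k]\,aa^\top. \tag{11}
$$

Let $\zeta=K_k^{-1}a/(a^\top K_k^{-1}a)$, so that $\langle\zeta,a\rangle=1$. The vector field $W\mapsto(Wa-b)\zeta^\top/\omega$ has divergence

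$$
\frac m\omega-\frac{2\|Wa-b\|^2}{\omega^2}\ge\frac{m-2}\omega .
$$

Integration by parts and the Cauchy–Schwarz inequality give

$$
(m-2)\,\mathbb E[\omega^{-1}\mid H_k]\le-\mathbb E\Big[\frac{\langle Wa-b,G_k\zeta\rangle}\omega\,\Big|\,H_k\Big]\le m\Big(\mathbb E[\omega^{-1}\mid H_k]\;\zeta^\top K_k\zeta\Big)^{1/2}.
$$

Since $m\ge3$, it follows that $\mathbb E[\omega^{-1}\mid H_k]\le9/(a^\top K_k^{-1}a)$.

Insert this into (11). By concavity of $\ln\det$ and the determinant formula for a rank-one update,

$$
\mathbb E[\ln\det K_{k+1}\mid H_k]\le\ln\det K_k+\frac{468}{m^2\sigma_0^2}.
$$

Summing over $k$ proves the lemma. ∎

*Proof of Theorem 2.* With a small absolute constant $c_1$, put

$$
\rho^2=c_1\frac{n^{3/2}\sigma}\mu\sqrt{\frac{\ln N}N}.
$$

Then $\rho n/(tR)\le n^{7/4}\kappa^{1/2}(\ln N)^{1/4}N^{-1/8}$, which (10) makes as small as we wish. By Lemma 4, the function $\mu\rho^2f_\theta(\cdot/\rho)$ belongs to $\mathcal F$ for every admissible $\theta$. Querying it is equivalent to querying $f_\theta$ with noise variance

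$$
\sigma_0^2=\frac{\sigma^2}{\mu^2\rho^4}=\frac N{c_1^2n^3\ln N}.
$$

For small $c_1$ and large $C_0$, Lemma 5 gives $\mathbb E\ln\det K_N\le\frac d{32}\ln N$.

Let $P$ be the orthogonal projector onto the span of the eigenvectors of $K_N$ with eigenvalues at most $N^{1/8}$. All eigenvalues are at least 1. By Markov's inequality, $\operatorname{tr}P\ge d/2$ with probability at least $1/2$. Also, by the definition of $K_N$,

$$
\mathbb E\|Pg_N\|^2\le m^2t^2N^{1/8}d\le d .
$$

Let $\hat u$ be the first block of $\hat x/\rho$, projected onto the unit ball. Both $P$ and $\hat u$ are determined by $H_N$. Integrating by parts in $u$, we get

$$
\frac d4\le\mathbb E\operatorname{tr}P=\mathbb E\big\langle P(u-\hat u),\,ds^{-2}u-g_N\big\rangle\le\|u-\hat u\|_2\Big(\frac ds+\sqrt d\Big).
$$

Thus $\mathbb E\|u-\hat u\|^2\ge s^2/64$.

It remains to discard the inadmissible parameters. We have

$$
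\mathbb E\|u\|^4\le3s^4,\qquad\mathbb E\|Wu\|^2=s^4,\qquad\mathbb E\|W\|_F^4\le3s^4d^2 .
$$

So the inadmissible parameters have probability at most $Cs^4$. As $\|\hat u\|\le1$, they contribute at most $Cs^4$ to $\mathbb E\|u-\hat u\|^2$. For admissible $\theta$, Lemma 4 gives $\|u-\hat u\|\le\|\hat x/\rho-x_\theta\|+\|Wu\|$. Consequently,

$$
\frac{s^2}{64}\le\frac2{\rho^2}\sup_{f\in\mathcal F}\mathbb E\|\hat x-x^*\|^2+Cs^4,
$$

with $C$ independent of $s$. Fixing $s$ small enough, before choosing $C_0$, proves the theorem. ∎

**The Optimality Gap: Minimax Rate.** A strongly quasiconvex function may have a narrow, deep well at its minimizer. A method can find the well either by following the surrounding slope or by exhaustive search. The optimal rate comes from balancing the two. Put

$$
\vartheta=\Big(\frac{\mu\sigma}{L^2\sqrt N}\Big)^{1/(n+2)},\qquad\Delta_N=L\,\vartheta\,\Big(\frac{n\sigma}{\mu\sqrt N}\Big)^{1/2}.
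$$

Since $\kappa^{-2}\le\mu\sigma/L^2\le\kappa$, condition (10) gives $1/N\le\vartheta^{n+2}\le1$. In particular, $\vartheta\ge\vartheta^{(n+2)/2}$, so $\Delta_N\ge\sigma/\sqrt N$.

**Theorem 3.** *Assume (10), and let $n\ge1$. There is a method with*

$$
\sup_{f\in\mathcal F}\mathbb E[f(\hat x)-f^*]\le C\Delta_N(\ln N)^{5/4}.
$$

*If the errors are $N(0,\sigma^2)$, every method satisfies $\sup_{f\in\mathcal F}\mathbb E[f(\hat x)-f^*]\ge c\Delta_N$.*

Hidden wells are a standard device for lower bounds in Lipschitz optimization [14]. We combine them with a known consequence of the logarithmic Sobolev inequality (see [13]).

**Lemma 6.** *Let $u\sim N(0,s^2I_n)$, and suppose that $u\mapsto F_u(x)$ is $\Lambda$-Lipschitz for every $x$. Let $H$ be the record of a method making $N$ queries to $F_u$ with $N(0,\sigma^2)$ errors. Then the mutual information satisfies $I(u;H)\le Ns^2\Lambda^2/(2\sigma^2)$.*

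*Proof.* For $\pi=N(0,s^2I_n)$ and positive, locally Lipschitz, integrable $p$, the logarithmic Sobolev inequality [11] states that

$$
\int p\ln\frac p{\int p\,d\pi}\,d\pi\le\frac{s^2}2\int\frac{\|\nabla p\|^2}p\,d\pi .
$$

Apply it to the likelihood of $H$ as a function of $u$, and integrate over $H$. The left side becomes $I(u;H)$. The right side becomes $\frac{s^2}2\mathbb E\|\sum_j\sigma^{-2}\xi_j\nabla_uF_u(x_j)\|^2$. The summands are martingale differences with second moments at most $\Lambda^2/\sigma^2$. ∎

*Proof of Theorem 3. Upper bound.* We use the following selection rule. Given at most $N$ points and $\varepsilon\le\sigma$, estimate each value by the median of $\lceil C\ell\rceil$ averages of $\lceil4\sigma^2/\varepsilon^2\rceil$ observations [12]. Choose the point with the least estimate. This costs at most $C\ell\sigma^2/\varepsilon^2$ queries per point. By the Chebyshev and Hoeffding inequalities, the chosen value is within $2\varepsilon$ of the best on the list with probability at least $1-e^{-2\ell}$.

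By (10), the radii $r$ and $\alpha$ below are at most $\min\{R,\sigma/L\}$, and all candidates lie in $B_{2R}(0)$. Events of probability $Ce^{-2\ell}$ therefore add at most $CLRe^{-2\ell}\le C\Delta_N$ to the expected gap.

*Case 1: $n<\ln N$.* Use half of the budget and Theorem 1 to locate $x^*$ in a ball of radius $r$, where

$$
r^2=\frac{Cn^{3/2}\sigma\ell^2}{\mu\sqrt N},\qquad C\ge1.
$$

Put $\delta=C_2r\vartheta$. If $\delta\ge r$, return the center. Otherwise, take a $\delta$-net of the ball with at most $(3r/\delta)^n$ points and apply the selection rule with $\varepsilon=L\delta$. Since $\ell\sigma^2/(L^2r^2)\le N\vartheta^{n+2}$, the cost is at most

$$
C3^n\Big(\frac r\delta\Big)^{n+2}\frac{\ell\sigma^2}{L^2r^2}\le C3^nC_2^{-(n+2)}N\le\frac N2
$$

for a large absolute constant $C_2$. The gap is at most $3L\delta\le Cn^{1/4}\ell\Delta_N\le C\ell^{5/4}\Delta_N$.

*Case 2: $n\ge\ln N$.* Here $\vartheta\ge1/e$. Put $\alpha^2=C_3n\ell\sigma/(\mu\sqrt N)$, and use the two-point scheme of [1] with a fixed difference step:

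$$
x^{k+1}=\Pi_{B_R(0)}\Big(x^k-\frac{2g^k}{\mu(k+1)}\Big),\qquad g^k=n\,\frac{\hat f(x^k+\alpha u_k)-\hat f(x^k-\alpha u_k)}{2\alpha}\,u_k .
$$

Here $x^0=0$, $\Pi$ denotes projection, and $u_k$ is uniform on the unit sphere. As in [1], $\mathbb E_kg^k=\mathbb E_U\nabla f(x^k+\alpha U)$, where $U$ is uniform on $B_1(0)$. Since $L\alpha\le\sigma$, we also have $\mathbb E_k\|g^k\|^2\le2n^2\sigma^2/\alpha^2$.

Call a point *good* if its gap is at most $2L\alpha$. Let $p_k$ be the conditional probability that $x^k+\alpha U$ is good, and let $d_k=\|x^k-x^*\|$. If $x^k+\alpha U$ is not good, then (2) applies at this point with $y=x^*+\alpha U$. Also $\mu d_k\le L$. Finally, $d_k^2\ge\alpha^2(1-p_k)$, because $d_k\le\alpha$ implies $p_k=1$. These facts give

$$
\langle\mathbb E_kg^k,x^k-x^*\rangle\ge\mu d_k^2-2Ld_kp_k\ge\frac\mu2d_k^2-\frac{2L^2}\mu p_k\ge\frac\mu4(d_k^2+\alpha^2)-\frac{3L^2}\mu p_k .
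$$

Hence

$$
(k+1)\,\mathbb E_kd_{k+1}^2\le kd_k^2-\alpha^2+\frac{12L^2}{\mu^2}p_k+\frac{8n^2\sigma^2}{\mu^2\alpha^2(k+1)}. \tag{12}
$$

Take $S$ and $T$ as in Theorem 1, and set $p_*=\mu^2\alpha^2/(48L^2)$. Let $\tau$ be the first $k<T$ with $p_0+\dots+p_k>p_*T$, or $\tau=T$ if there is none. Summing (12) over $k<\tau$ gives, for large $C_3$,

$$
\alpha^2\,\mathbb E\tau\le\frac{\alpha^2T}4+\frac{8n^2\sigma^2(1+\ln T)}{\mu^2\alpha^2}\le\frac{\alpha^2T}2 .
$$

Thus $T^{-1}\sum_{k<T}p_k>p_*$ with probability at least $1/2$.

After a run of $T$ iterations, draw $\lceil1/p_*\rceil$ independent candidates $x^J+\alpha U$, with $J$ uniform on $\{0,\dots,T-1\}$. At least one is good with probability at least $1/4$. Making $S$ independent runs costs at most $N/2$ queries and produces a good candidate with probability at least $1-e^{-2\ell}$.

Selection with $\varepsilon=L\alpha$ costs at most $C\ell^2\sigma^2/(\mu^2\alpha^4)\le N/2$ further queries for large $C_3$. The resulting gap is at most $4L\alpha\le C\sqrt\ell\,\Delta_N$.

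*Lower bound.* Put

$$
r^2=\frac{n\sigma}{10\mu\sqrt N},\qquad c_2=\frac{e^{-10}}8,\qquad\delta=c_2r\vartheta,\qquad\varepsilon=\frac{L\delta}2 .
$$

By (10), $\delta\le r\le R$. Let $u\sim N(0,r^2I_n/(4n))$, so that $\mathbb P(\|u\|>r)\le1/4$. Let $\bar u$ be the projection of $u$ onto $B_r(0)$, and define

$$
F_u(x)=\max\big\{\mu\|x-\bar u\|^2,\;2\mu(\|x\|^2-9r^2)\big\}.
$$

For $\|u\|\le r$, define also

$$
f_u(x)=\max\Big\{\mu\|x-u\|^2-\frac L2(\delta-\|x-u\|)_+,\;\;2\mu(\|x\|^2-9r^2)-\frac L2(3r-\|x\|)_+\Big\}.
$$

For such $u$, both functions belong to $\mathcal F$ by Example 1 and (10), and both have minimizer $u$. The second branch is altered only where it was nonpositive, and after the alteration it is at most $-Lr/2\le-\varepsilon$ on $B_\delta(u)$. Therefore

$$
f_u(x)=F_u(x)-\frac L2(\delta-\|x-u\|)_+ .
$$

In particular, every point outside $B_\delta(u)$ has gap at least $\varepsilon$ for $f_u$.

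First run the method on $F_u$. For $\|x\|\ge6r$, the value $F_u(x)$ does not depend on $u$. For other $x$, it is $14\mu r$-Lipschitz in $u$. Lemma 6 gives $I(u;H)\le n/4$.

Let $k_0=\sigma^2/(25\varepsilon^2)$. Let $E$ be the event that $\hat x\in B_\delta(u)$ or that more than $k_0$ queries fall in $B_\delta(u)$. Multiplying the volume of a ball by the maximal density of $u$ shows that $u$ lies in any fixed ball of radius $\delta$ with probability at most $(4\delta/r)^n$. Also $N/k_0\le n(\delta/r)^2\vartheta^{-(n+2)}$. Under the product of the marginal laws of $u$ and $H$, the probability of $E$ is therefore at most

$$
\Big(1+\frac N{k_0}\Big)\Big(\frac{4\delta}r\Big)^n\le(1+n)(4c_2)^n\le e^{-10n}.
$$

The data-processing inequality for relative entropy now gives, under the joint law,

$$
\mathbb P(E)\le\frac{n/4+\ln2}{10n}<\frac1{10}. \tag{13}
$$

For $\|u\|\le r$, consider a hybrid oracle. It uses $f_u$ for the first $\lfloor k_0\rfloor$ queries in $B_\delta(u)$ and uses $F_u$ for all other queries. The relative entropy between the records produced by $F_u$ and by the hybrid is at most $k_0\varepsilon^2/(2\sigma^2)=1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$. On the complement of $E$, the hybrid coincides with the oracle for $f_u$.

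Hence, with probability at least $1-\frac14-\frac1{10}-\frac1{10}>\frac12$, we have $\|u\|\le r$ and the method run on $f_u$ returns a point outside $B_\delta(u)$. For some $u$, its expected gap is therefore at least $\varepsilon/2=c\Delta_N$. ∎

**Remark.** The argument for (13) also applies to the event $\{\|\hat x-u\|\le c_2r\}$. Under (10) and Gaussian errors, the functions $F_u$ with $\|u\|\le r$ thus give

$$
\sup_{f\in\mathcal F}\mathbb E\|\hat x-x^*\|^2\ge\frac{cn\sigma}{\mu\sqrt N}
$$

for every $n\ge1$. This covers the dimensions omitted in Theorem 2.

**Conclusion.** Under condition (10) and Gaussian errors, both minimax risks for nonsmooth strongly quasiconvex minimization are now known up to powers of $\ln N$. The order $N^{-1/2}$ obtained in [1] for the squared distance survives observation noise up to logarithms. Its optimal dimension factor is $n^{3/2}$, and for $n\ge4$ some logarithmic loss is necessary.

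The optimality gap behaves differently. Its exponent $(n+4)/(4n+8)$ equals $5/12$ on the line and decreases to $1/4$ as the dimension grows. The exact powers of the logarithms, and the minimax rates for budgets below (10), are not determined here.
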